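\documentclass{siamart220329}
\usepackage{amsmath,amssymb}
\newtheorem{remark}[theorem]{{\sc Remark}}
\newtheorem{problem}[theorem]{Problem}
\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\F{\mathbb{F}}
\def\cH{\mathcal{H}}
\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}
\def\cM{\mathcal{M}}
\def\wh{\widehat}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\Prob}{Prob}
\numberwithin{equation}{section}

\begin{document}

\title{Local minima of the distance from a Gaussian pencil to the rank-deficient pencils}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A+\lambda B$ be an $m\times n$ pencil with independent standard real or complex Gaussian entries, where $m\ge n$ and $m/n\to\gamma\in[1,\infty)$. The pencils of rank at most $n-r$ form a union of components, labelled by the generic sum $k$ of the right minimal indices. We prove that, for fixed $r$ and $k$, almost surely all local minimizers of the Frobenius distance on such a component are asymptotically global, and we compute their distance. For $r=1$ it is $\sqrt{(k+2)m}-\sqrt{(k+1)n}+o(\sqrt n)$. When $\gamma>1$ and $r$ is fixed, we deduce the exact asymptotics of the distance to the whole set, and we show that every second-order critical point of one explicit Riemannian optimization problem attains it asymptotically. For square complex pencils with unrestricted minimal index we obtain a lower bound only: for every $n$, the squared distance to singularity multiplied by $n$ stochastically dominates a Gamma variable of shape $n+1$. This follows from a sharp inequality for tubes of any radius around complex homogeneous complete intersections.
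\end{abstract}

\begin{keywords}
singular matrix pencil, matrix nearness problems, minimal indices, optimization on matrix manifolds, local minima, random matrices, strong convergence
\end{keywords}

\begin{AMS}
15A22, 60B20, 65F99, 65K10, 46L54
\end{AMS}

\section{Introduction}

Let $\F\in\{\R,\C\}$ and $A,B\in\F^{m\times n}$, with $m\ge n$. The \emph{rank} of the pencil $A+\lambda B$ is its rank over the field $\F(\lambda)$, and we call the pencil \emph{rank-deficient} if this rank is less than $n$. For $m=n$ these are the \emph{singular} pencils. Rank deficiency destroys the uniqueness of solutions of the differential-algebraic equation $Ax+B\dot x=g$, so one wants to know how far a given pencil is from it.

Byers, He and Mehrmann \cite{bhm} posed this question for square pencils. The algorithms developed since then use matrix differential equations \cite{glm}, structured perturbations of block Toeplitz matrices \cite{bora}, Riemannian optimization \cite{dnn,oracle}, or alternating least squares \cite{gear}; the last of these covers rectangular pencils and any target rank. All of them search locally on a nonconvex set. Dopico, Noferini and Nyman \cite{dnn} tested the consequences on Gaussian pencils. They found many distinct local minima with comparable values, and they suggested that a computed local minimum is likely to be a reasonable estimate of the distance. They also introduced the problem of finding a nearest singular pencil with a prescribed right minimal index $k$.

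Their experiments raise two questions. How far is a Gaussian pencil from rank deficiency, and when can a local minimum be trusted? For $k=0$ the problem is a singular value decomposition, and the Bai--Yin law \cite{baiyin} gives the distance $\sqrt{2m}-\sqrt n+o(\sqrt n)$. For $k\ge1$ we know of no published formula for the limiting distance and of no guarantee for the local minima. In this paper we prove the following for Gaussian pencils whose entries have unit variance. In (a) and (b), $m/n\to\gamma\in[1,\infty)$, the field is $\R$ or $\C$, and the statements hold almost surely.

(a) For each fixed minimal index $k$, \emph{every} local minimizer is at distance
\[
\sqrt{(k+2)m}-\sqrt{(k+1)n}+o(\sqrt n).
\]
Hence all local minimizers for that index are asymptotically global. The result includes square pencils, and it extends to any fixed rank deficiency $r$ and to approximate second-order critical points (Theorem~\ref{thm:main}).

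(b) If $\gamma>1$ and $r$ is fixed, the distance to the set of all pencils of rank at most $n-r$ is
\[
\sqrt{rn}\,\min_{j\ge0}\Bigl(\sqrt{\gamma(j+2)}-\sqrt{j+1}\Bigr)+o(\sqrt n).
\]
For $r=1$, the minimal index of the nearest pencil jumps from $0$ to $1$, to $2$, and so on, as $\gamma$ decreases through the explicit values $1.698\ldots$, $1.407\ldots$, $1.288\ldots$. A single local search that reaches a second-order critical point on the right component is asymptotically optimal, whatever its starting point (Theorem~\ref{thm:tall}).

(c) For square complex pencils of any size, $n$ times the squared distance to singularity stochastically dominates a Gamma variable of shape $n+1$ (Corollary~\ref{cor:square}). Up to sampling error, this certifies that an average distance computed in \cite{dnn} for $n=20$ is within $3.7\%$ of the average global minimum.

For square pencils the best minimal index is unbounded as $n\to\infty$, so (a) does not reach it. In that case we prove neither an upper bound matching (c) nor a guarantee for the unrestricted local minima.

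The proof of (a) passes to the limit in the optimality conditions. The strong convergence of random matrices, due to Haagerup and Thorbj{\o}rnsen \cite{ht} and extended in \cite{fsw,male}, replaces $A$ and $B$ by explicit operators, for which we can classify the second-order critical points. Several ingredients have well-known ancestors. Lemmas~\ref{lem:D} and~\ref{lem:sos} are a rectangular form of Lehner's formula for the spectral edge of a free operator \cite{lehner}. Extracting a semidefinite certificate from second-order conditions is familiar from the Burer--Monteiro method \cite{bvb}. The splitting of a critical point into blocks of different slopes, and the dimension count that destabilizes it, follow the pattern of Kirwan's analysis of moment maps \cite{kirwan}; see \cite{hw} for quivers. Our contribution is to show that this pattern governs the exact local minimizers of the random problem, including those whose limiting Kronecker structure could a priori be degenerate.

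The paper is organized as follows. Section~\ref{sec:problem} states the problem. Section~\ref{sec:riem} recasts it on a compact manifold and states the main theorem. Section~\ref{sec:limit} constructs the limit of a sequence of critical points, and Section~\ref{sec:classify} classifies these limits. Section~\ref{sec:tall} treats tall pencils. Section~\ref{sec:square}, which can be read on its own, treats square pencils. Section~\ref{sec:conclusion} lists what remains open.

\section{The nearest rank-deficient pencil problem}\label{sec:problem}

We identify the pencil $A+\lambda B$ with the matrix $P=[A\ \ B]\in\F^{m\times 2n}$. Throughout, $\|\cdot\|$ is the Frobenius (Hilbert--Schmidt) norm, $\langle M,M'\rangle=\tr(M^*M')$ is its inner product, $\dist$ is the induced distance, and $\|\cdot\|_2$ is the operator norm. All projectors are orthogonal.

For $r\ge1$ and $0\le k\le n-r$, let $\cS_{r,k}$ be the set of $m\times n$ pencils $S_1+\lambda S_2$ over $\F$ for which there is a subspace $\mathcal U\subseteq\F^n$ with
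\[
\dim\mathcal U=k+r,\qquad \dim(S_1\mathcal U+S_2\mathcal U)\le k .
\]
These sets are closed, and their elements have rank at most $n-r$. Conversely, the Kronecker canonical form \cite[Ch.~XII]{gant} shows that a pencil belongs to $\cS_{r,k}$ if $r$ of its right minimal indices sum to $k$. Therefore
\[
\cS_r:=\bigcup_{k=0}^{n-r}\cS_{r,k}
\]
is the set of pencils of rank at most $n-r$.

Let $k_1,\dots,k_r$ be the nonnegative integers that sum to $k$ and differ from one another by at most one. Over $\C$, the sets $\cS_{r,k}$ are the irreducible components of $\cS_r$, and $k_1,\dots,k_r$ are the right minimal indices of a generic element of $\cS_{r,k}$ \cite{ddl}. In particular, for $m=n$ the set $\cS_{1,k}$ is the one studied in \cite[Section~5]{dnn}.

\begin{problem}\label{problem}
Given $P$, $r$ and $k$, minimize $\|P-S\|$ over $S\in\cS_{r,k}$.
\end{problem}

We call $P$ \emph{Gaussian} if its entries are independent standard Gaussian variables over $\F$. Thus $\mathbb E|P_{ij}|^2=1$, and for $\F=\C$ the real and imaginary parts are independent with variance $1/2$. In Sections~\ref{sec:riem}--\ref{sec:tall} we consider a sequence of Gaussian pencils of size $m\times n$ with
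\begin{equation}\label{eq:regime}
m=m(n)\ge n,\qquad m/n\to\gamma\in[1,\infty)\quad\text{as } n\to\infty,
\end{equation}
and we write
\[
\psi_j=\sqrt{\gamma(j+2)}-\sqrt{j+1},\qquad \Psi_{r,k}=\sum_{i=1}^r\psi_{k_i}^2 .
\]

\section{A Riemannian formulation and its critical points}\label{sec:riem}

\subsection{Reformulating the problem}

Fix $r$ and $k$, and put $p=k+r$. For a matrix or operator $X$, write $\wh X=X\oplus X$. For a $2p\times2p$ matrix $M$ with $p\times p$ blocks $M_{ab}$, write $\tau(M)=M_{11}+M_{22}$. For $p\times p$ matrices $G,G'$ we have
\[
\tau(\wh GM\wh{G'})=G\,\tau(M)\,G',\qquad \tr(\wh GM)=\tr(G\,\tau(M)).
\]

Let $\cM$ be the set of pairs $(X,\Pi)$, where $X\in\F^{n\times p}$ satisfies $X^*X=I$ and $\Pi\in\F^{2p\times2p}$ is a projector of rank $2p-k=p+r$. It is the product of a Stiefel manifold and a Grassmannian, and we give it the metric induced by $\re\langle\cdot,\cdot\rangle$. Define
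\[
f(X,\Pi)=\frac1n\|P\wh X\Pi\|^2,\qquad S(X,\Pi)=P-P\wh X\Pi\wh X^* .
\]
As in \cite{dnn,oracle}, the variables that enter the problem linearly have been eliminated.

\begin{lemma}\label{lem:reform}
For $(X,\Pi)\in\cM$ we have $S(X,\Pi)\in\cS_{r,k}$ and $\|P-S(X,\Pi)\|^2=nf(X,\Pi)$. Every local minimizer for Problem~\ref{problem} equals $S(X,\Pi)$ for a local minimizer $(X,\Pi)$ of $f$.
\end{lemma}
\begin{proof}
A pencil $S$ lies in $\cS_{r,k}$ if and only if $S\wh X\Pi=0$ for some $(X,\Pi)\in\cM$. For fixed $(X,\Pi)$ this equation defines a linear space contained in $\cS_{r,k}$, and $S(X,\Pi)$ is the orthogonal projection of $P$ onto it. A local minimizer lying in this linear space must be that projection. Since $S(\cdot,\cdot)$ is continuous, $(X,\Pi)$ is then a local minimizer of $f$.
\end{proof}

Call a point of $\cM$ \emph{$\eta$-critical} if the Riemannian gradient of $f$ there has norm at most $\eta$ and the Riemannian Hessian has no eigenvalue below $-\eta$. Local minimizers are $0$-critical. Our main result is the following.

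\begin{theorem}\label{thm:main}
Consider real or complex Gaussian pencils satisfying \eqref{eq:regime}. Almost surely, for all fixed $r\ge1$, $k\ge0$ and $\epsilon>0$, there are $\eta>0$ and $n_0$ such that for $n\ge n_0$:
\begin{enumerate}
\item every $\eta$-critical point of $f$ satisfies $|f(X,\Pi)-\Psi_{r,k}|\le\epsilon$;
\item every local minimizer $S$ for Problem~\ref{problem}, and in particular every global one, satisfies $\bigl|\,\|P-S\|^2-n\Psi_{r,k}\bigr|\le\epsilon n$.
\end{enumerate}
\end{theorem}

Item 2 follows from item 1 and Lemma~\ref{lem:reform}. The proof of item 1 is completed in Subsection~\ref{sec:proofmain}.

\subsection{The optimality conditions}\label{sec:conditions}

We need the optimality conditions in a form that makes sense in infinite dimension. Let $c=[c_1\ \ c_2]:\cH\oplus\cH\to\cK$ be a bounded operator between complex Hilbert spaces; the basic example is $c=P/\sqrt n$. Let $X:\C^p\to\cH$ be an isometry and let $\Pi$ be a projector of rank $p+r$ on $\C^{2p}$. Put
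\[
N=c\wh X\Pi,\qquad \Lambda=\tau(N^*N).
\]
A \emph{direction} is a pair $(V,\Delta)$, where $V:\C^p\to\cH$ is linear and $\Delta=(I-\Pi)\Delta\Pi$. It is \emph{admissible} if $\Lambda X^*V=X^*V\Lambda=0$. Define
\begin{align}
Q(V,\Delta)&=\|c\wh V\Pi+c\wh X\Delta\|^2+2\re\langle N,c\wh V\Delta\rangle-\|N\Delta^*\|^2-\tr(V\Lambda V^*),\label{eq:Q}\\
q(V)&=Q(V,0)=\|c\wh V\Pi\|^2-\tr(V\Lambda V^*).\notag
\end{align}
Note that $q(X)=0$. For a direction $(V,\Delta)$ and small real $t$, let $Y(t)=(\wh X+t\wh V)(\Pi+t\Delta)$ and
\[
g(t)=\tr\Bigl(cY(t)\bigl(Y(t)^*Y(t)+I-\Pi\bigr)^{-1}Y(t)^*c^*\Bigr)=\|N\|^2+g_1t+g_2t^2+O(t^3).
\]
Thus $g(t)$ is the squared norm of the restriction of $c$ to $\range Y(t)$.

\begin{lemma}\label{lem:taylor}
The coefficients $g_1$ and $g_2$ have the following properties.
\begin{enumerate}
\item If $V=0$, then $g_1=2\re\langle N,c\wh X\Delta\rangle$. If $(V,\Delta)$ is admissible, then $g_2=Q(V,\Delta)$.
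\item Suppose that $c=P/\sqrt n$, that $(X,\Pi)$ is $\eta$-critical, and that $(V,\Delta)$ is a direction with entries in $\F$ and $\|V\|,\|\Delta\|\le R$. Then $|g_1|\le C\eta$ and $g_2\ge-C\eta$, where $C$ depends only on $p$ and $R$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $G=X^*V$ and $Y_1=\wh V\Pi+\wh X\Delta$. Then
\[
cY(t)=N+t\,cY_1+t^2c\wh V\Delta,\qquad Y(t)^*Y(t)+I-\Pi=I+tM_1+t^2M_2+O(t^3),
\]
where $M_1=\Pi(\wh G+\wh G^*)\Pi$ and $M_2=Y_1^*Y_1+\Pi\wh G\Delta+\Delta^*\wh G^*\Pi$. Since $\|N\wh G\|^2=\tr(G^*\Lambda G)$, admissibility gives $N\wh G=0$, and likewise $N\wh G^*=0$. Hence $NM_1=0$ and
\[
g(t)=\|cY(t)\|^2-t^2\|Y_1N^*\|^2+O(t^3).
\]
The two terms of $Y_1N^*=\wh VN^*+\wh X\Delta N^*$ are orthogonal because $\wh GN^*=0$. Their squared norms are $\tr(V\Lambda V^*)$ and $\|N\Delta^*\|^2$. This proves item 1.

For item 2, let $H_t=((X+tV)^*(X+tV))^{1/2}$. Consider the curve $x(t)$ in $\cM$ whose first component is $(X+tV)H_t^{-1}$ and whose second component is the projector onto the range of $\wh H_t(\Pi+t\Delta)$. Then $g(t)=f(x(t))$, and $\dot x(0)$ and $\ddot x(0)$ are bounded in terms of $p$ and $R$. The claim follows from $g_1=\re\langle\operatorname{grad}f,\dot x\rangle$ and $2g_2=\operatorname{Hess}f[\dot x,\dot x]+\re\langle\operatorname{grad}f,\ddot x\rangle$ at $t=0$.
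\end{proof}

\section{Passing to the limit}\label{sec:limit}

\subsection{Operator models of a Gaussian pencil}

A \emph{model} consists of two complex Hilbert spaces $\cH,\cK$ and two isometries
\[
\ell=[\ell_1\ \ \ell_2]:\cH\oplus\cH\to\cK,\qquad \rho=[\rho_1\ \ \rho_2]:\cK\oplus\cK\to\cH .
\]
Its pencil $c$ is given by $c_a=\sqrt\gamma\,\ell_a+\rho_a^*$ for $a=1,2$. For $V:\C^p\to\cH$ and $\xi=[\xi_1\ \ \xi_2]:\C^{2p}\to\cK$ we write
\[
V^\sharp=[\rho_1^*V\ \ \rho_2^*V],\qquad \xi^\flat=\rho_1\xi_1+\rho_2\xi_2 .
\]
The following rules are immediate and will be used freely:
\begin{gather*}
c\wh V=\sqrt\gamma\,\ell\wh V+V^\sharp,\qquad (\xi^\flat)^\sharp=\xi,\qquad (V^\sharp)^\flat=\rho\rho^*V,\\
V^*\xi^\flat=\tau\bigl((V^\sharp)^*\xi\bigr),\qquad (\xi^\flat)^*\zeta^\flat=\tau(\xi^*\zeta),\qquad (\xi\wh G)^\flat=\xi^\flat G .
\end{gather*}

In the \emph{Fock model}, each of $\cH$ and $\cK$ has an orthonormal basis indexed by the finite words in the letters $1,2$, and both $\ell_a$ and $\rho_a$ send the word $u$ to the word $au$. Let $\Omega$ be the empty word in $\cH$. Let $\cH_0\subset\cH$ consist of the finite linear combinations of words of even length.

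Regard $c_1,c_2$ as operators on $\cH\oplus\cK$ that vanish on $\cK$, and let $e$ be the projector onto $\cH$. For a noncommutative polynomial $w$, write $w(c)$ for its value at $(c_1,c_2,c_1^*,c_2^*,e)$ in the Fock model. Define $w^{(n)}$ on $\C^n\oplus\C^m$ in the same way from $A/\sqrt n$ and $B/\sqrt n$.

\begin{theorem}[strong convergence \cite{fsw,male}]\label{thm:strong}
Under \eqref{eq:regime}, almost surely, every polynomial $w$ satisfies
\[
\limsup_{n\to\infty}\|w^{(n)}\|_2\le\|w(c)\|_2,\qquad \lim_{n\to\infty}\frac1n\tr\,(ewe)^{(n)}=\langle\Omega,w(c)\Omega\rangle .
\]
\end{theorem}

Indeed, $A$ and $B$ are off-diagonal corners of two independent GUE or GOE matrices of size $m+n$. Such matrices converge strongly jointly with a deterministic projector, by \cite{male} in the complex case and by \cite[Section~4.2]{fsw} in the real case. The limiting moments are sums over noncrossing pairings, and the Fock model is their standard realization \cite{shl}. The limiting trace is a convex combination of the vector states of the two empty words, so the limiting norm is at most $\|w(c)\|_2$. Theorem~\ref{thm:strong} is the only property of Gaussian pencils used to prove Theorem~\ref{thm:main}.

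\subsection{A semidefinite certificate}

In this subsection $\Pi$ is a projector on $\C^{2p}$, $\Lambda$ is any $p\times p$ positive semidefinite matrix, and $q(V)=\|c\wh V\Pi\|^2-\tr(V\Lambda V^*)$. Given a $p\times p$ matrix $D\succeq0$, define the Hermitian matrix $K$ by
\begin{equation}\label{eq:K}
yKy^*=\min_{z\in\C^{1\times2p}}\bigl(\|(y+z)\Pi\|^2+z\wh Dz^*\bigr),\qquad y\in\C^{1\times2p}.
\end{equation}
This is the parallel sum of $\Pi$ and $\wh D$, and $0\preceq K\preceq\Pi$. The function $\|(y+z)\Pi\|^2+z\wh Dz^*-yKy^*$ is nonnegative, so its derivatives in $y$ and $z$ vanish at its zeros. Hence every minimizer $z$ in \eqref{eq:K} satisfies
\begin{equation}\label{eq:Kmin}
(y+z)\Pi=yK=-z\wh D .
\end{equation}

\begin{lemma}\label{lem:D}
Suppose that in the Fock model $q(V)\ge0$ for every $V$ with columns in $\cH_0$. Then there is $D\succeq0$ such that
\begin{equation}\label{eq:D}
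D+\Lambda=\gamma\,\tau(K).
\end{equation}
\end{lemma}
\begin{proof}
Such a $V$ is a finitely supported family of rows $x_u\in\C^{1\times p}$, indexed by the words $u$ of even length. For a row $x$ put $x^{[1]}=[x\ \ 0]$ and $x^{[2]}=[0\ \ x]$. Reading off the row of $c\wh V$ indexed by the word $au$, we get
\[
q(V)=\sum_u\Bigl(\,\sum_{a=1}^2\bigl\|\bigl(\sqrt\gamma\,x_u^{[a]}+[x_{1au}\ \ x_{2au}]\bigr)\Pi\bigr\|^2-x_u\Lambda x_u^*\Bigr).
\]
The infimum of $q(V)$ subject to $x_\emptyset=x$ is a positive semidefinite Hermitian form in $x$, which we denote by $xDx^*$. The terms with $u\neq\emptyset$ split, according to the last two letters of $u$, into four copies of $q$ in disjoint sets of variables. Taking the infimum in each copy first gives
\[
xDx^*=-x\Lambda x^*+\sum_{a=1}^2\min_z\bigl(\|(\sqrt\gamma\,x^{[a]}+z)\Pi\|^2+z\wh Dz^*\bigr)=x\bigl(\gamma\,\tau(K)-\Lambda\bigr)x^* .
\]
\end{proof}

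\begin{lemma}\label{lem:sos}
Suppose that $D\succeq0$ satisfies \eqref{eq:D}. Then $q(V)\ge0$ for every $V$ in every model. If $q(V)=0$, then
\[
c\wh V\Pi=\sqrt\gamma\,\ell\wh VK=-V^\sharp\wh D\qquad\text{and}\qquad (V^\sharp)^\flat D=VD .
\]
\end{lemma}
\begin{proof}
Put $L=\sqrt\gamma\,\ell\wh V$ and $\xi=V^\sharp$. By \eqref{eq:D}, $\tr(LKL^*)=\tr(V(D+\Lambda)V^*)$. Also $\tr(\xi\wh D\xi^*)=\|\rho\rho^*VD^{1/2}\|^2$. Therefore
\[
q(V)=\Bigl(\|(L+\xi)\Pi\|^2+\tr(\xi\wh D\xi^*)-\tr(LKL^*)\Bigr)+\|(I-\rho\rho^*)VD^{1/2}\|^2 .
\]
Now apply \eqref{eq:K} and \eqref{eq:Kmin} to the rows of $L$ and $\xi$ in an orthonormal basis of $\cK$.
\end{proof}

\subsection{Limits of critical points}

\begin{proposition}\label{prop:limit}
Fix a realization for which the conclusion of Theorem~\ref{thm:strong} holds. For $n$ in an infinite set, let $(X_n,\Pi_n)$ be $\eta_n$-critical, where $\eta_n\to0$ and $f(X_n,\Pi_n)\to f_\infty$. Then there are a model and a pair $(X,\Pi)$ as in Subsection~\ref{sec:conditions} such that $\|N\|^2=f_\infty$, the matrices $\Pi$ and $\Lambda$ have entries in $\F$, and:
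\begin{enumerate}
\item[\rm(C1)] $N^*c\wh X(I-\Pi)=0$;
\item[\rm(C2)] $Q(V,\Delta)\ge0$ for every admissible direction with $\Delta\in\F^{2p\times2p}$;
\item[\rm(C3)] equation \eqref{eq:D} has a solution $D\succeq0$.
\end{enumerate}
\end{proposition}
\begin{proof}
All limits are taken along a nonprincipal ultrafilter on the given set of indices.

\emph{Step 1: the ultraproduct.} Let $\mathcal E$ be the Hilbert space ultraproduct of the spaces $\C^n\oplus\C^m$. Its elements are bounded sequences of vectors, modulo those whose norm tends to zero. The matrices $P/\sqrt n$ and $X_n$ define operators $c$ and $X$ on and into the appropriate summands of $\mathcal E$. Put $\Pi=\lim\Pi_n$. Then $X$ is an isometry, $\|N\|^2=f_\infty$, and $\Lambda=\lim\Lambda_n$.

Let $(V,\Delta)$ be a direction, where $\Delta$ is a matrix over $\F$ and $V$ is represented by a bounded sequence of matrices $V_n$ over $\F$. Put $\Delta_n=(I-\Pi_n)\Delta\Pi_n$. The coefficients $g_1,g_2$ are fixed polynomials in the entries of $\Pi$, $\Delta$, $\Delta^*$ and of the Gram matrices of $[X\ \ V]$ and $[c\wh X\ \ c\wh V]$. They are therefore the limits of the coefficients for $(V_n,\Delta_n)$. By Lemma~\ref{lem:taylor}, $g_1=0$ and $g_2\ge0$. This gives (C1), and it gives (C2) for these directions.

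If $\F=\R$, a general $V$ with columns in $\mathcal E$ is $V'+\mathrm iV''$, where $V'$ and $V''$ are represented by real matrices. Admissibility passes to $V'$ and $V''$, and $Q(V,\Delta)=Q(V',\Delta)+Q(V'',0)$. So in both cases (C2) holds within $\mathcal E$.

\emph{Step 2: the certificate.} Let $q_n$ be the Hermitian form $q$ on $\C^{n\times p}$ attached to $(X_n,\Pi_n)$. These forms are uniformly bounded. By Lemma~\ref{lem:taylor}, applied to real and imaginary parts if $\F=\R$, we have $q_n(V)\ge-C\eta_n\|V\|^2$ whenever $X_n^*V=0$. Thus at most $p^2$ eigenvalues of $q_n$ lie below $-C\eta_n$.

In the Fock model, $c_b^*c_a$ sends a word $u$ to $\sqrt\gamma\,bau$ plus a combination of shorter words of the same parity. By induction, every $V$ with columns in $\cH_0$ has the form $[w_1(c)\Omega\ \cdots\ w_p(c)\Omega]$, with polynomials $w_j=ew_je$. The maps $W_n:\C^n\to\C^{n\times p}$, $x\mapsto[w_1^{(n)}x\ \cdots\ w_p^{(n)}x]$, are uniformly bounded. Summing over an orthonormal basis $x_1,\dots,x_n$ of $\C^n$, we obtain
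\[
\frac1n\sum_{i=1}^nq_n(W_nx_i)\ge-O(\eta_n)-O(1/n).
\]
By Theorem~\ref{thm:strong} the left-hand side tends to $q(V)$, computed in the Fock model with $\Pi$ and $\Lambda$. Lemma~\ref{lem:D} now gives (C3).

\emph{Step 3: enlarging $\mathcal E$ to a model.} In the Fock model, let $\mathcal A$ be the unital $C^*$-algebra generated by $e$ and the $c_a$. Let $\mathcal B\supseteq\mathcal A$ be the one generated by $e$, the $\ell_a$ and the $\rho_a$. By the norm bound in Theorem~\ref{thm:strong}, the map $w(c)\mapsto(w^{(n)})_n$ is well defined and extends to a representation of $\mathcal A$ on $\mathcal E$.

Every representation of a $C^*$-subalgebra is the restriction, to an invariant subspace, of a representation of the whole algebra \cite[Proposition~2.10.2]{dix}. We obtain a representation of $\mathcal B$, which we may take to be unital, on a space containing $\mathcal E$. The images of the $\ell_a$ and $\rho_a$ form a model, and $\mathcal E$ is invariant under $e$, $c_a$ and $c_a^*$.

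It remains to extend (C2) to this model. Write $V=V'+V''$, with the columns of $V'$ in $\mathcal E$ and those of $V''$ in $\mathcal E^\perp$. Then $X^*V=X^*V'$ and $Q(V,\Delta)=Q(V',\Delta)+q(V'')$. The first term is nonnegative by Step 1, and the second by Lemma~\ref{lem:sos}.
\end{proof}

\section{Classification of the limiting critical points}\label{sec:classify}

In this section we fix a model and a pair $(X,\Pi)$ as in Proposition~\ref{prop:limit}, and we prove that $\|N\|^2=\Psi_{r,k}$. Put
\[
Z=\ell\wh X,\qquad \xi=X^\sharp .
\]
Then $Z$ is an isometry and $c\wh X=\sqrt\gamma\,Z+\xi$. Since $q(X)=0$, Lemma~\ref{lem:sos} gives
\begin{equation}\label{eq:N}
N=(\sqrt\gamma\,Z+\xi)\Pi=\sqrt\gamma\,ZK=-\xi\wh D,\qquad \xi^\flat D=XD .
\end{equation}
It follows that $\Lambda=D\,\tau(\xi^*\xi)\,D=(\xi^\flat D)^*(\xi^\flat D)=D^2$. In particular, $D$ and $K$ have entries in $\F$.

\subsection{Splitting into blocks}

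Let $\delta_1>\dots>\delta_\nu$ be the positive eigenvalues of $D$, with spectral projectors $E_1,\dots,E_\nu$. Let $E_0$ be the projector onto $\ker D$, and put $E_+=I-E_0$. For $i\ge1$, let $\kappa_i=\delta_i/(1+\delta_i)$ and let $\Pi_i$ be the projector onto $\ker(K-\kappa_iI)$. Since $0\preceq K\preceq\Pi$, the matrix $\Pi_0=\Pi-\sum_{i\ge1}\Pi_i$ is a projector as well. For $i\ge0$ put $p_i=\rank E_i$ and $s_i=\rank\Pi_i$, so that
\begin{equation}\label{eq:excess}
\sum_{i\ge0}p_i=p,\qquad \sum_{i\ge0}(s_i-p_i)=r .
\end{equation}
For $i\ge1$ we call $\sigma_i=s_i/p_i$ the \emph{slope} of block $i$. Finally, set
\[
\Theta_0=\wh E_0Z^*\xi\wh E_0,\qquad \Theta_i=-\frac{\sqrt\gamma}{1+\delta_i}\,\Pi_i\quad(i\ge1),\qquad \Theta_+=\sum_{i\ge1}\Theta_i .
\]

\begin{lemma}\label{lem:split}
The blocks have the following properties.
\begin{enumerate}
\item $K=\sum_{i\ge1}\kappa_i\Pi_i$ and $\xi\wh E_+=Z\Theta_+$. For $i\ge1$,
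\[
\Pi_i\preceq\wh E_i,\qquad \tau(\Pi_i)=\sigma_iE_i,\qquad (1+\delta_i)^2=\gamma\sigma_i .
\]
\item $(\sqrt\gamma\,\wh E_0+\Theta_0)\Pi=0$, $\ \tau(\Theta_0^*\Theta_0)\preceq E_0$, and $\rank(\wh E_0\Pi)=s_0\le p_0$.
\item $\nu\ge1$, $\sigma_1>1$, and $\sigma_1>\dots>\sigma_\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition (C1) says that $N^*c\wh X=N^*N$, that is, $K(\sqrt\gamma\,I+Z^*\xi)=\sqrt\gamma\,K^2$. Multiply on the right by $\wh D$ and use $Z^*\xi\wh D=-\sqrt\gamma\,K$. This gives
\[
(K-K^2)\wh D=K^2 .
\]
Hence an eigenvector of $K$ with eigenvalue $\kappa>0$ has $\kappa<1$, and it is an eigenvector of $\wh D$ with eigenvalue $\kappa/(1-\kappa)$. So $K=\sum\kappa_i\Pi_i$ and $\Pi_i\preceq\wh E_i$. Equation \eqref{eq:D} becomes $\delta_i(1+\delta_i)E_i=\gamma\kappa_i\tau(\Pi_i)$, and taking traces identifies the slope. The formula for $\xi\wh E_+$ follows from $\xi\wh D=-\sqrt\gamma\,ZK$. This proves item 1.

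By item 1, $\wh E_0Z^*\xi=\Theta_0$ and $\wh E_0K=0$. Multiplying \eqref{eq:N} on the left by $\wh E_0Z^*$ therefore gives $(\sqrt\gamma\,\wh E_0+\Theta_0)\Pi=0$. Moreover $\tau(\Theta_0^*\Theta_0)\preceq E_0\tau(\xi^*\xi)E_0\preceq E_0$.

Suppose that $v\in\range\Pi_0$ and $\wh E_0v=0$. Then $\xi v=Z\Theta_+v=0$ and $Kv=0$, so \eqref{eq:N} gives $Zv=0$ and $v=0$. Thus $\wh E_0\Pi=\wh E_0\Pi_0$ has rank $s_0$. On its range, $\Theta_0$ acts as $-\sqrt\gamma\,I$. Hence $s_0\le\gamma s_0\le\|\Theta_0\|^2\le p_0$, which proves item 2.

Item 3 follows from $s_0\le p_0$, from \eqref{eq:excess}, and from $(1+\delta_i)^2=\gamma\sigma_i$.
\end{proof}

\subsection{Directions of negative curvature}

We will show that two blocks of sufficiently different slopes contradict (C2). The next lemma provides the test directions. It prescribes a component $ZW$ of $c\wh V$ and computes the cost of doing so.

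\begin{lemma}\label{lem:test}
Let $i=0$, or let $i\ge1$ and assume that $p_0=0$. Let $W\in\C^{2p\times2p}$ satisfy $W=\wh E_+W\wh E_i$ and $\tau(\Theta_+W)=0$. For each $0<t<1$ there are $V=VE_i$ and $T=T\wh E_i$ such that
\[
E_+X^*V=0,\qquad c\wh V=ZW+T,\qquad \wh E_+Z^*T=0,
\]
and
\begin{equation}\label{eq:cost}
\lim_{t\to1}\bigl(\|T\Pi\|^2-\tr(V\Lambda V^*)\bigr)=\delta_i\|W\|^2,\qquad\text{where }\delta_0:=0 .
\end{equation}
\end{lemma}
\begin{proof}
Define $V_0=(ZW)^\flat$ and $V_{h+1}=(\ell\wh V_h\Theta_i)^\flat$. Then $V_h=V_hE_i$ for all $h$. By Lemma~\ref{lem:split}, $E_+X^*\zeta^\flat=\tau(\Theta_+Z^*\zeta)$ for every $\zeta$. Hence
\[
E_+X^*V_0=\tau(\Theta_+W)=0,\qquad E_+X^*V_{h+1}=\tau\bigl(\Theta_+\wh E_+\wh X^*\wh V_h\Theta_i\bigr),
\]
and by induction $E_+X^*V_h=0$ for all $h$. Next,
\[
V_0^*V_{h+1}=\tau\bigl(W^*\wh E_+\wh X^*\wh V_h\Theta_i\bigr)=0,\qquad V_{j+1}^*V_{h+1}=\tau\bigl(\Theta_i^*\wh V_j^*\wh V_h\Theta_i\bigr).
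\]
So $V_j^*V_h=0$ for $j\ne h$. The last identity with $j=h$ also controls the norms. If $i=0$, then $\|V_{h+1}\|_2\le\|V_h\|_2$, because $\tau(\Theta_0^*\Theta_0)\preceq I$. If $i\ge1$, then
\[
\|V_{h+1}\|^2=\frac{\gamma}{(1+\delta_i)^2}\tr\bigl(V_h^*V_h\,\tau(\Pi_i)\bigr)=\|V_h\|^2=\dots=\|W\|^2 .
\]

Put $V=\sum_{h\ge0}t^hV_h$. Then $V^\sharp=ZW+t\,\ell\wh V\Theta_i$, so $c\wh V=ZW+T$ with
\[
T=\ell\wh V\bigl(\sqrt\gamma\,\wh E_i+t\Theta_i\bigr).
\]
From $E_+X^*V=0$ we get $\wh E_+Z^*T=0$.

If $i=0$, then $V\Lambda=0$, and $T\Pi=\sqrt\gamma\,(1-t)\,\ell\wh V\Pi$ by item 2 of Lemma~\ref{lem:split}. Since $\|V\|^2=O(1/(1-t))$, we have $\|T\Pi\|\to0$.

If $i\ge1$ and $p_0=0$, then $\wh E_i\Pi=\Pi_i$ and $\|\ell\wh V\Pi_i\|^2=\sigma_i\|V\|^2$. Hence $\|T\Pi\|^2=(1+\delta_i-t)^2\|V\|^2$, and
\[
\|T\Pi\|^2-\tr(V\Lambda V^*)=\frac{(1+\delta_i-t)^2-\delta_i^2}{1-t^2}\,\|W\|^2\longrightarrow\delta_i\|W\|^2 .
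\]
\end{proof}

\begin{proposition}\label{prop:slopes}
We have $p_0=s_0=0$, and $\sigma_1(2-\sigma_j)\le1$ for $2\le j\le\nu$.
\end{proposition}
\begin{proof}
Suppose not. If $p_0>0$, put $j=0$. Otherwise $s_0=0$ as well, and we choose $j\ge2$ with $\sigma_1(2-\sigma_j)>1$. By Lemma~\ref{lem:split}, in both cases the space $\range\wh E_j\cap\ker\Pi$ has dimension $2p_j-s_j$, and
\[
s_1(2p_j-s_j)>p_1p_j .
\]
For $j=0$ this inequality holds because $s_1>p_1$ and $s_0\le p_0$.

The matrices $\Delta=\Delta\Pi_1$ over $\F$ with range in $\range\wh E_j\cap\ker\Pi$ form a space of dimension $s_1(2p_j-s_j)$. They satisfy $\tau(\Delta)=E_j\tau(\Delta)E_1$, so the condition $\tau(\Delta)=0$ amounts to $p_1p_j$ linear equations. We may therefore choose such a $\Delta$ with $\tau(\Delta)=0$ and $\|\Delta\|=1$. Put $\mu=\sqrt\gamma\,\kappa_1>0$. Then
\[
N^*Z\Delta^*=\mu\Delta^*,\qquad N^*Z\Delta=0,\qquad \|N\Delta^*\|=\mu,\qquad \tau(\Theta_+\Delta^*)=0,\qquad \Theta_+\Delta=0 .
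\]
Note also that the operators from Lemma~\ref{lem:test} satisfy $N^*T=0$, since $K=K\wh E_+$.

\emph{Case 1: $j=0$.} Apply Lemma~\ref{lem:test} with $i=0$ and $W=-a\Delta^*$, where $a>0$. The direction $(V,\Delta)$ is admissible, because $X^*V=E_0X^*VE_0$. Since $W\Pi=0$, we have $c\wh V\Pi=T\Pi\to0$. By \eqref{eq:Q},
\[
\lim_{t\to1}Q(V,\Delta)=\|c\wh X\Delta\|^2-2a\mu-\mu^2 .
\]
This is negative for large $a$, contradicting (C2).

\emph{Case 2: $j\ge2$ and $p_0=0$.} Let $a,b$ be real. Apply Lemma~\ref{lem:test} with $(i,W)=(j,-a\Delta^*)$ to obtain $V',T'$, and with $(i,W)=(1,-b\Delta)$ to obtain $V'',T''$. Put $V=V'+V''$. Then $X^*V=0$, so $(V,\Delta)$ is admissible. As $c\wh X\Delta=Z(\sqrt\gamma\,I+\Theta_+)\Delta=\sqrt\gamma\,Z\Delta$, we have
\[
c\wh V\Pi+c\wh X\Delta=(\sqrt\gamma-b)Z\Delta+T'\Pi_j+T''\Pi_1,
\]
and the three terms are mutually orthogonal. Moreover $V'\Lambda V''^*=0$. By \eqref{eq:Q} and \eqref{eq:cost},
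\[
\lim_{t\to1}Q(V,\Delta)=(\sqrt\gamma-b)^2+\delta_1b^2+\delta_ja^2-2a\mu-\mu^2 .
\]
Choose $a=\mu/\delta_j$ and $b=\sqrt\gamma/(1+\delta_1)$. The first two terms sum to $\gamma\kappa_1=\mu^2(1+1/\delta_1)$. The limit is then $\mu^2(1/\delta_1-1/\delta_j)<0$, again contradicting (C2).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

The Kronecker canonical form restricts the possible slopes.

\begin{lemma}\label{lem:kronecker}
If $\sigma_i>1$, then $\sigma_i=(h+1)/h$ for an integer $h\ge1$.
\end{lemma}
\begin{proof}
Let $\mathcal U=\range E_i$. Take a pencil $S_1+\lambda S_2$ with domain $\mathcal U$ such that $\ker[S_1\ \ S_2]=\range\Pi_i$. Its Kronecker form over $\C$ gives direct sum decompositions $\mathcal U=\bigoplus_\alpha\mathcal U_\alpha$ and $\range\Pi_i=\bigoplus_\alpha\mathcal R_\alpha$, with $\mathcal R_\alpha\subseteq\mathcal U_\alpha\oplus\mathcal U_\alpha$. If $F_\alpha$ is the orthogonal projector onto $\mathcal U_\alpha$, then
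\[
\dim\mathcal R_\alpha\le\tr(\wh F_\alpha\Pi_i)=\sigma_i\dim\mathcal U_\alpha .
\]
Both sides sum to $s_i$, so equality holds for each $\alpha$. For a Kronecker block with $h\ge1$ columns, $\dim\mathcal R_\alpha$ is $h+1$, $h$ or $h-1$, according as the block is right singular, regular or left singular. Only the first value is compatible with $\sigma_i>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a realization as in Theorem~\ref{thm:strong}. Then $f$ is bounded uniformly in $n$. If item 1 fails, there are $\eta_n$-critical points, along a subsequence, with $\eta_n\to0$ and $f(X_n,\Pi_n)\to f_\infty\neq\Psi_{r,k}$. Apply Proposition~\ref{prop:limit}.

By Lemmas~\ref{lem:split} and~\ref{lem:kronecker}, $\sigma_1=(h+1)/h$ for some $h\ge1$. By Proposition~\ref{prop:slopes}, any other slope satisfies
\[
\frac{h+2}{h+1}=2-\frac1{\sigma_1}\le\sigma_j<\frac{h+1}h ,
\]
so it equals $(h+2)/(h+1)$ by Lemma~\ref{lem:kronecker}. Thus $\nu\le2$. Put $h_1=h$, $h_2=h+1$ and $r_i=s_i-p_i$. Then $p_i=r_ih_i$ and $s_i=r_i(h_i+1)$. Since $p_0=s_0=0$, equation \eqref{eq:excess} reads
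\[
\sum_ir_i=r,\qquad \sum_ir_i(h_i-1)=k .
\]
So the list $k_1,\dots,k_r$ consists of $r_i$ copies of $h_i-1$, for $1\le i\le\nu$. Finally, by item 1 of Lemma~\ref{lem:split},
\[
f_\infty=\tr D^2=\sum_ip_i\delta_i^2=\sum_i\bigl(\sqrt{\gamma s_i}-\sqrt{p_i}\bigr)^2=\sum_ir_i\,\psi_{h_i-1}^2=\Psi_{r,k},
\]
which is a contradiction.
\end{proof}

\section{Tall pencils with unrestricted minimal indices}\label{sec:tall}

When $\gamma>1$, only boundedly many components can contain a nearest pencil.

\begin{lemma}\label{lem:largek}
Assume \eqref{eq:regime} with $\gamma>1$. There is $c_\gamma>0$ such that almost surely, for all large $n$,
\[
\dist(P,\cS_{r,k})^2\ge c_\gamma(k+1)n\qquad\text{for all } r\ge1 \text{ and } 0\le k\le n-r .
\]
\end{lemma}
\begin{proof}
Since $\cS_{r,k}\subseteq\cS_{1,k}$, we may take $r=1$ and $p=k+1$. The distance is the minimum of $G(E,F)=\|(I-F)P\wh E\|$ over projectors $E$ of rank $p$ on $\F^n$ and $F$ of rank $k$ on $\F^m$. Put $\beta=\dim_\R\F$, $M=2p(m-k)$ and $\theta=(\gamma-1)/(4\gamma)$. For fixed $E$ and $F$, the variable $G(E,F)$ is the norm of a standard Gaussian vector in $\F^M$. Hence
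\[
\Prob\bigl(G(E,F)\le u\sqrt M\bigr)\le(\sqrt{\mathrm e}\,u)^{\beta M}\qquad(u>0).
\]
For large $n$ we have $m-n\ge2\theta m$, and so
\[
M\ge4\theta pm,\qquad p(n-p)+k(m-k)\le M-p(m-n)\le(1-\theta)M .
\]
For $0<\epsilon<1$, a Grassmannian of real dimension $d$ has an $\epsilon$-net in the operator norm with at most $(C_0/\epsilon)^d$ points, where $C_0\ge1$ is universal \cite{szarek}. So the pairs $(E,F)$ have a net with at most $(C_0/\epsilon)^{(1-\theta)\beta M}$ points.

Almost surely $\|P\|_2\le3\sqrt m$ for large $n$. On this event, moving to a net point changes $G$ by at most $3\sqrt m\,(\sqrt{4p}+\sqrt{2p})\,\epsilon\le6\epsilon\sqrt{M/\theta}$. Thus $\min G\le\epsilon\sqrt M$ forces $G\le C_1\epsilon\sqrt M$ at a net point, where $C_1=1+6/\sqrt\theta$. The probability of the latter is at most $(\sqrt{\mathrm e}\,C_0C_1\epsilon^\theta)^{\beta M}$. For small $\epsilon=\epsilon(\gamma)$ this is at most $\mathrm e^{-M}\le\mathrm e^{-4\theta pn}$. Sum over $p$ and $n$, and apply the Borel--Cantelli lemma.
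\end{proof}

Define
\[
\gamma_j=\left(\frac{\sqrt{j+3}+\sqrt{j+2}}{\sqrt{j+2}+\sqrt{j+1}}\right)^2,\qquad j\ge0 .
\]
The sequence $\sqrt{j+2}+\sqrt{j+1}$ is strictly log-concave, so $\gamma_j$ decreases strictly to $1$. Its first values are $1.698\ldots$, $1.407\ldots$, $1.288\ldots$. The difference $\psi_{j+1}-\psi_j$ has the sign of $\gamma-\gamma_j$. For $\gamma>1$ the sequence $\psi_j$ is therefore minimal at
\[
k_*=\min\{j\ge0:\gamma_j\le\gamma\},
\]
and this minimizer is unique unless $\gamma$ is one of the $\gamma_j$.

\begin{theorem}\label{thm:tall}
Consider real or complex Gaussian pencils satisfying \eqref{eq:regime} with $\gamma>1$, and fix $r\ge1$. Almost surely:
\begin{enumerate}
\item $\dist(P,\cS_r)/\sqrt n\to\sqrt r\,\psi_{k_*}$.
\item Let $f$ be the objective function for $k=rk_*$. For each $\epsilon>0$ there is $\eta>0$ such that, for all large $n$, every $\eta$-critical point of $f$ satisfies
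\[
\|P-S(X,\Pi)\|\le(1+\epsilon)\dist(P,\cS_r).
\]
\item If $\gamma\notin\{\gamma_0,\gamma_1,\dots\}$, then for all large $n$ every rank-deficient pencil nearest to $P$ has rank $n-1$ and right minimal index $k_*$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main}, $\dist(P,\cS_{r,k})^2/n\to\Psi_{r,k}$ for each $k$. We have $\Psi_{r,k}\ge r\psi_{k_*}^2$, with equality for $k=rk_*$. By Lemma~\ref{lem:largek}, all $k$ beyond a constant can be discarded at once. This proves item 1, and item 2 follows from Theorem~\ref{thm:main}.

For item 3, comparing item 1 for $r=1$ and $r=2$ shows that a nearest pencil has rank $n-1$. If its right minimal index is $k$, it belongs to $\cS_{1,k}$. Since $\psi_k>\psi_{k_*}$ for $k\neq k_*$, the first paragraph forces $k=k_*$.
\end{proof}

\begin{remark}
The identity
\[
\psi_j^2=\gamma-1+\bigl(\sqrt{\gamma(j+1)}-\sqrt{j+2}\bigr)^2
\]
shows that, for $\gamma>1$, the squared distance to rank deficiency is at least $m-n+o(n)$. Equality holds exactly at the aspect ratios $\gamma=2,\frac32,\frac43,\dots$.
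\end{remark}

\begin{remark}
A Riemannian trust-region method with second-order steps reaches an $\eta$-critical point in finitely many iterations from every starting point \cite{bac}. By item 2, one run of it is asymptotically optimal on tall Gaussian pencils. Neither restarts nor a search over the components is needed.
\end{remark}

\section{Square pencils with unrestricted minimal index}\label{sec:square}

For $\gamma=1$ the numbers $\psi_k$ are positive and tend to zero. By Theorem~\ref{thm:main}, the minimal index of a nearest singular pencil then tends to infinity, and a different argument is needed. In this section $\F=\C$.

\subsection{A sharp inequality for tubes}

Bounding the distance from a random input to an algebraic set through the volume of a tube goes back at least to Demmel \cite{demmel}. For smooth complex complete intersections and small radii, this volume is known exactly and depends only on the degrees of the equations \cite{gray}. For arbitrary radii there are upper bounds proportional to the degree of the variety \cite{ak,bcl}, and there is a lower bound by the tube around a linear space \cite{klartag}. The next theorem gives the optimal upper bound for prescribed degrees, at every radius, with singularities allowed. Its proof uses a partial density function, in the sense of \cite{rs}.

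\begin{theorem}\label{thm:tube}
Let $F_1,\dots,F_s$ be homogeneous polynomials on $\C^M$ of degrees $d_1,\dots,d_s\ge1$, where $s<M$. Suppose that their common zero set $\mathcal V$ has dimension $M-s$. If $z$ is a standard Gaussian vector in $\C^M$, then for all $x\ge0$
\[
\Prob\bigl(\dist(z,\mathcal V)^2\ge x\bigr)\ \ge\ \Prob\Bigl(\sum_{i=1}^s\frac{|z_i|^2}{d_i}\ge x\Bigr).
\]
\end{theorem}
\begin{proof}
Both random variables are homogeneous of degree two in $z$, and $\|z\|$ is independent of $u=z/\|z\|$. So it suffices to prove the inequality with $u$ in place of $z$, and for $x>0$.

Let $\mathcal P_h$ be the space of forms of degree $h$. Equip it with the unitarily invariant inner product in which the monomials $(h!/\alpha!)^{1/2}z^\alpha$ are orthonormal. Then $\mathbb E|g(u)|^2=\|g\|^2/\dim\mathcal P_h$. Let $\mathcal I$ be the ideal generated by the $F_i$, and let $\mathcal J=\mathcal I^j\cap\mathcal P_h$. Put
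\[
b(u)=\max\{|g(u)|^2: g\in\mathcal J,\ \|g\|\le1\}.
\]
This is the sum of $|g(u)|^2$ over an orthonormal basis of $\mathcal J$, so $\mathbb E\,b(u)=\dim\mathcal J/\dim\mathcal P_h$.

Let $y=\dist(u,\mathcal V)^2$. As $\mathcal V$ is a nonzero closed complex cone, $u=\sqrt{1-y}\,v+\sqrt y\,w$ for orthonormal vectors $v,w$ with $v\in\mathcal V$. Every $g\in\mathcal J$ vanishes to order at least $j$ at $v$. Hence, for scalars $a_1,a_2$,
\[
g(a_1v+a_2w)=\sum_{i\ge j}g_i\binom hi^{1/2}a_1^{h-i}a_2^i,\qquad \sum_i|g_i|^2\le\|g\|^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:binomial}
\frac{\dim\mathcal J}{\dim\mathcal P_h}=\mathbb E\,b(u)\le\mathbb E\sum_{i\ge j}\binom hi y^i(1-y)^{h-i}.
\end{equation}

By the hypothesis on $\dim\mathcal V$, the $F_i$ form a regular sequence. So $\mathcal I^i/\mathcal I^{i+1}$ is a free module over $\C[z]/\mathcal I$, with basis the monomials of degree $i$ in $F_1,\dots,F_s$ \cite[Sections~16--17]{matsumura}. Also, $\C[z]/\mathcal I$ has Hilbert series $(1-t)^{-M}\prod_i(1-t^{d_i})$. Thus $\dim\mathcal J$ depends on the $F_i$ only through their degrees, and we may compute it for $F_i=z_i^{d_i}$. The left-hand side of \eqref{eq:binomial} is then the proportion of multi-indices $\alpha$ with $|\alpha|=h$ that satisfy $\sum_{i\le s}\lfloor\alpha_i/d_i\rfloor\ge j$.

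Let $0<x'<x$, take $j=\lceil x'h\rceil$, and let $h\to\infty$. The vector $\alpha/h$ becomes uniformly distributed on the simplex, which is the law of $(|u_1|^2,\dots,|u_M|^2)$. The binomial sum in \eqref{eq:binomial} is at most one, and it tends to zero if $y<x'$. We obtain
\[
\Prob\Bigl(\sum_{i\le s}\frac{|u_i|^2}{d_i}>x'\Bigr)\le\Prob(y\ge x').
\]
Letting $x'$ increase to $x$ concludes the proof.
\end{proof}

Equality holds for all $x$ when each $F_i$ is a product of $d_i$ coordinates and no coordinate is used twice. By Edelman's law for the smallest singular value \cite{edelman}, it also holds when $s=1$ and $F_1$ is the determinant.

\begin{corollary}\label{cor:square}
Let $P$ be an $n\times n$ complex Gaussian pencil, and let $d_n$ be its distance to the singular pencils. For all $n\ge1$ and $x\ge0$,
\[
\Prob(n\,d_n^2\ge x)\ge\mathrm e^{-x}\sum_{i=0}^n\frac{x^i}{i!} .
\]
Consequently,
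\begin{equation}\label{eq:mean}
\mathbb E\,d_n\ge\frac{\Gamma(n+3/2)}{\sqrt n\;\Gamma(n+1)},
\end{equation}
and $\liminf_{n\to\infty}d_n\ge1$ almost surely.
\end{corollary}
\begin{proof}
For $n=1$ we have $d_1=\|P\|$, and equality holds. For $n\ge2$, the singular pencils are the common zeros of the $n+1$ coefficients of $\det(A+\lambda B)$. These are forms of degree $n$, and their zero set has codimension $n+1$ \cite{waterhouse}. By Theorem~\ref{thm:tube}, $nd_n^2$ dominates a sum of $n+1$ independent exponential variables of mean one. This gives the first two claims. For $0<a<1$ it also makes $\Prob(d_n^2<a)$ exponentially small in $n$, which gives the last one.
\end{proof}

\subsection{Comparison with published experiments}

In \cite{dnn} the real and imaginary parts of the entries have variance one, so distances there are $\sqrt2$ times ours. For $n=20$, inequality \eqref{eq:mean} bounds the expected global minimum in that normalization from below by $1.4405$. The best of $20$ runs of the Riemannian algorithm, averaged over $10^3$ pencils, is reported to be $1.4933$ \cite[Section~8.6]{dnn}. Every computed value is an upper bound for the true distance. Hence, up to the sampling error of that experiment, the expected distance lies between these two numbers, and the computed average exceeds it by less than $3.7\%$.

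\section{Conclusion}\label{sec:conclusion}

For Gaussian pencils with proportional dimensions, and for a fixed rank deficiency and a fixed sum of minimal indices, all local minimizers of the distance have asymptotically the same explicit value. For aspect ratios $\gamma>1$ and fixed rank deficiency, this determines the distance to the whole set and shows that one local search finds it asymptotically. For square complex pencils we have proved a lower bound on the law of the distance to singularity, whose mean is close to the value computed in \cite{dnn} for $n=20$.

Our compactness argument gives no rate of convergence, and it does not cover minimal indices that grow with $n$ at a specified rate. Such indices decide the square problem. We leave open whether $d_n$ converges to a constant, and whether local minimizers with minimal index near $n/2$ approximate it.

\end{document}
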